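# A Direct Proof of Strong Fenchel Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal showed that a feasible Fenchel problem in finite dimensions has an attained dual without a gap if the conjugates are computed over suitable convex subsets of the domains. Each subset must contain the feasible set, or its image under the linear map of the problem, without confining it to the relative boundary. We prove this theorem from the definitions, by choosing the coordinates of a dual solution one after another. The proof uses one convexity inequality and one linear identity for each of the two forms of the hypothesis. It needs no earlier duality theorem, separation theorem, perturbation function or calculus of relative interiors.

## 1. Introduction

Let $f$ be proper convex on $R^n$, let $g$ be proper concave on $R^m$, and let $M:R^n\to R^m$ be linear. The formula of Fenchel and Rockafellar,

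$$(+)\qquad \inf(f-gM)=\max(g^*-f^*M^*),$$

can fail even when the feasible set $C$ is nonempty. Ben-Tal [5, Theorem 1] restored it by computing the conjugates over convex subsets $D_1\supset C$ and $D_2\supset MC$ of the two domains. It suffices that $C$ and $MC$ are not contained in the respective relative boundaries, or that $D_1$ and $D_2$ lie in the affine hulls of $C$ and $MC$. The case $M=I$ gives his strong Fenchel duals.

The proof in [5] finds a common relative interior point by proper separation, a dimension count and the rules for inverse images of relative interiors. It then invokes the Fenchel–Rockafellar theorem [8, Corollary 31.2.1]. The recent exact dual of Scott [9] is also obtained by a reduction to the classical theory.

The shortest proofs of the classical theorem known to us construct an auxiliary function and apply an existence theorem to it. One takes either a subgradient of the perturbation function ([6, Section 3.3], [1, Remark 2.34]), or a Hahn–Banach minorant of a sublinear functional [10]. The known route thus has three layers: the reduction, the auxiliary function and the existence theorem.

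Here these layers are replaced by one induction on the coordinates of the equation $Mx=y$. All that remains of the existence theorem is its one-variable step, which is proved in full as Lemma 1. Some step of this kind is needed, since Ben-Tal's theorem contains the finite-dimensional Hahn–Banach theorem: take $M=I$, $f$ finite and sublinear, and $g$ linear on a subspace (compare [1, Theorem 2.33]).

The ingredients have a history. The comparison of quotients in Lemma 1 goes back to Helly [7] and is the usual step in the Hahn–Banach theorem. Constraints are treated one at a time by Bartl [3] for Farkas' lemma, and by Basu, Martin and Ryan [4, Theorem 5.2] for Slater's theorem, by way of semi-infinite linear programming. Condition (6) below is a finite-dimensional form of the condition of Attouch and Brezis [2]. Our contribution is the short route through these ideas: Ben-Tal's hypotheses give (6) directly, and (6) holds on every slice met in the induction.

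Section 2 fixes the problem, and section 3 contains the whole proof. Sections 4 and 5 recover the description of strongly admissible pairs and the two sum formulas of [5]. The separate result for differentiable functions [5, Theorem 4] is not treated.

For a convex set $S$ we write

- aff $S$ for its affine hull,
- ri $S$ for its interior relative to aff $S$,
- rbd $S$ for $\operatorname{cl}S\setminus\operatorname{ri}S$.

The adjoint of $M$ is $M^*$, and $M^{-1}S=\{x:Mx\in S\}$.

## 2. Fenchel's duality

We assume throughout that

$$(1)\quad\begin{cases} f:R^n\to(-\infty,\infty]\text{ is convex, with }\operatorname{dom}f=C_1,\\ g:R^m\to[-\infty,\infty)\text{ is concave, with }\operatorname{dom}g=C_2,\\ M:R^n\to R^m\text{ is linear},\\ C\triangleq C_1\cap M^{-1}C_2\ne\emptyset.\end{cases}$$

Neither function need be closed. The primal problem is

$$(\mathcal P)\qquad \alpha\triangleq\inf_{x\in C}\,\bigl(f(x)-g(Mx)\bigr).$$

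The infimum need not be attained, and it may be $-\infty$. The conjugates restricted to sets $D_1\subset R^n$ and $D_2\subset R^m$ are

$$f^*_{D_1}(x^*)\triangleq\sup_{x\in D_1}\bigl(\langle x^*,x\rangle-f(x)\bigr),\qquad g^*_{D_2}(\lambda)\triangleq\inf_{y\in D_2}\bigl(\langle\lambda,y\rangle-g(y)\bigr).$$

They define the dual problem

$$(\mathcal D;D_1,D_2)\qquad \sup_{\lambda\in R^m}\bigl(g^*_{D_2}(\lambda)-f^*_{D_1}(M^*\lambda)\bigr).$$

The ordinary Fenchel dual is $(\mathcal D;C_1,C_2)$.

**Example 1.** Let $n=m=1$, $M=I$, $C_1=[0,\infty)$ and $C_2=(-\infty,0]$. Put $f(0)=1$, $f(x)=0$ for $x>0$, and $g=0$ on $C_2$. Then $\alpha=1$, while the ordinary dual has value $0$. For $D_1=D_2=\{0\}$ the dual objective is identically $1$.

## 3. Strong Fenchel duality

A pair of convex sets $(D_1,D_2)$ is *admissible* if

$$(2)\qquad C\subset D_1\subset C_1,\qquad MC\subset D_2\subset C_2.$$

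The two forms of Ben-Tal's hypothesis are

$$(3)\qquad C\not\subset\operatorname{rbd}D_1\quad\text{and}\quad MC\not\subset\operatorname{rbd}D_2,$$

$$(4)\qquad D_1\subset\operatorname{aff}C\quad\text{and}\quad D_2\subset M(\operatorname{aff}C).$$

For an admissible pair put

$$(5)\qquad Z\triangleq D_1\times D_2,\qquad r(x,y)\triangleq Mx-y.$$

Call the pair *reversible* if

$$(6)\qquad \text{for each } z\in Z\text{ there are } z'\in Z\text{ and } s>0\text{ with } r(z')=-s\,r(z).$$

**Lemma 1.** *Let $\psi$ be a finite convex function on a convex set $W$. Let $h$ be a linear function which either vanishes on $W$ or takes both signs there. If $\psi\ge0$ at the zeros of $h$ in $W$, then $\psi\ge th$ on $W$ for some real $t$.*

**Proof.** If $h$ vanishes on $W$, take $t=0$. Otherwise consider any $v,w\in W$ with $h(v)<0<h(w)$. Their convex combination $\dfrac{h(w)v-h(v)w}{h(w)-h(v)}$ is a zero of $h$. Convexity therefore gives $h(w)\psi(v)-h(v)\psi(w)\ge0$, that is,

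$$\frac{\psi(v)}{h(v)}\le\frac{\psi(w)}{h(w)}.$$

The supremum $t$ of the left side over all such $v$ is finite and lies between the two sides. Hence $\psi\ge th$ where $h\neq0$. Where $h=0$ this is the hypothesis. □

**Lemma 2.** *An admissible pair satisfying (3) or (4) is reversible.*

**Proof.** Let $z=(x,y)\in Z$. It suffices to write $y-Mx$ as a nonempty finite sum $\sum t_i\,r(z_i)$ with $t_i>0$ and $z_i\in Z$. Then (6) holds with $s=1/\sum t_i$ and $z'=s\sum t_iz_i$.

Under (3), choose $a,b\in C$ with $a\in\operatorname{ri}D_1$ and $Mb\in\operatorname{ri}D_2$. For small $\varepsilon>0$ we have $x'=a+\varepsilon(a-x)\in D_1$ and $y'=Mb+\varepsilon(Mb-y)\in D_2$, and

$$y-Mx=\varepsilon^{-1}r(x',Ma)+r(b,Ma)+\varepsilon^{-1}r(b,y').$$

Under (4), $y=Mu$ with both $u$ and $x$ in aff $C$. So $u-x=\sum t_i(b_i-a_i)$ with $a_i,b_i\in C$, and by exchanging $a_i$ and $b_i$ we may take $t_i>0$. Then

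$$y-Mx=\sum t_i\,r(b_i,Ma_i).$$

In both identities the arguments of $r$ lie in $Z$, by (2). □

**Theorem 1.** *Assume (1), and let $(D_1,D_2)$ be an admissible pair that satisfies (3) or (4), or that is reversible. Then*

$$(7)\qquad \inf(f-gM)=\max_{\lambda\in R^m}\bigl(g^*_{D_2}(\lambda)-f^*_{D_1}(M^*\lambda)\bigr).$$

**Proof.** The pair is reversible in every case, by Lemma 2. The function $\varphi(x,y)=f(x)-g(y)$ is finite and convex on $Z$. By (2) and the definitions,

$$\alpha=\inf\{\varphi(z):z\in Z,\ r(z)=0\},\qquad g^*_{D_2}(\lambda)-f^*_{D_1}(M^*\lambda)=\inf_{Z}\bigl(\varphi-\langle\lambda,r\rangle\bigr).$$

Thus the dual objective never exceeds $\alpha$. If $\alpha=-\infty$, every $\lambda$ attains this value.

Let $\alpha$ be finite. Write $r=(r_1,\dots,r_m)$ and

$$W_k\triangleq\{z\in Z:\ r_j(z)=0\text{ for all }j>k\},\qquad k=0,\dots,m.$$

We choose $\lambda_1,\dots,\lambda_m$ in turn so that

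$$(8)\qquad \psi_k\triangleq\varphi-\alpha-\lambda_1r_1-\dots-\lambda_kr_k\ \ge\ 0\quad\text{on }W_k.$$

For $k=0$ this holds by the formula for $\alpha$. Suppose it holds for $k-1$. If $z\in W_k$, the point $z'$ of (6) also lies in $W_k$, so $r_k$ either vanishes on $W_k$ or takes both signs there. Its zeros in $W_k$ form $W_{k-1}$, where $\psi_{k-1}\ge0$. Lemma 1 now gives $\lambda_k$ with $\psi_{k-1}\ge\lambda_kr_k$ on $W_k$, which is (8).

Since $W_m=Z$, the case $k=m$ says that the dual objective at $\lambda$ is at least $\alpha$. □

**Example 2.** The pair $(C,MC)$ is always admissible and satisfies (4). So every problem (1) has a dual for which (7) holds.

**Remark.** Theorem 1 covers the exact wording of [5, Theorem 1]. There $C_2\subset\operatorname{Range}M$ is assumed, which we do not need, and the conditions on $D_2$ are stated through inverse images. They are $C\subset M^{-1}D_2\subset M^{-1}C_2$, together with $C\not\subset M^{-1}(\operatorname{rbd}D_2)$ in the first form or $M^{-1}D_2\subset\operatorname{aff}C$ in the second. This lets $D_2$ contain points outside $C_2$, so put

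$$D_2'=D_2\cap\operatorname{Range}M=M(M^{-1}D_2).$$

Then $(D_1,D_2')$ is admissible, and $g^*_{D_2'}=g^*_{D_2}$ because $g=-\infty$ off $\operatorname{Range}M$. In the first form, a point of $MC\cap\operatorname{ri}D_2$ lies in $\operatorname{ri}D_2'$, because $\operatorname{aff}D_2'\subset\operatorname{aff}D_2\cap\operatorname{Range}M$. In the second, $D_2'\subset M(\operatorname{aff}C)$. Hence $(D_1,D_2')$ satisfies (3) or (4).

## 4. Characterization of strong admissibility

Extending the term of [5] to general $M$, call an admissible pair *strongly admissible* if

$$(9)\qquad \operatorname{ri}D_1\cap M^{-1}(\operatorname{ri}D_2)\neq\emptyset.$$

The proof of Theorem 1 did not need a point of this intersection, but such a point is easily found afterwards. In this section only, we use two basic facts about a nonempty convex set $S$ in finite dimensions [8, Theorems 6.1 and 6.2]: ri $S$ is nonempty, and $\theta p+(1-\theta)q\in\operatorname{ri}S$ whenever $p\in\operatorname{ri}S$, $q\in S$ and $0<\theta\le1$.

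**Proposition 1.** *Assume (1). For an admissible pair, (3), (6) and (9) are equivalent, and (4) implies all three.*

**Proof.** Clearly (9) implies (3). By Lemma 2, each of (3) and (4) implies (6). Assume (6), choose $z\in\operatorname{ri}D_1\times\operatorname{ri}D_2$, and take the corresponding $z'$ and $s$. The point $(sz+z')/(s+1)$ lies in $\operatorname{ri}D_1\times\operatorname{ri}D_2$ and is a zero of $r$. This gives (9). □

For $M=I$, Proposition 1 gives Corollaries 1.1 and 2 of [5]. Since (9) implies (3), Theorem 1 also gives Proposition 2 of [5]. With $D_i=C_i$ it gives $(+)$ under the classical relative interior condition.

## 5. Some related results

Theorems 2 and 3 of [5] follow from (7) by the customary arguments. For $x\in S\subset\operatorname{dom}f$, put

$$\partial_Sf(x)\triangleq\{x^*: f(w)\ge f(x)+\langle x^*,w-x\rangle\text{ for all }w\in S\}.$$

**Corollary 1.** *Let $f$ and $h$ be proper convex functions on $R^n$ with $C=\operatorname{dom}f\cap\operatorname{dom}h\ne\emptyset$. Let $(D_1,D_2)$ be admissible for $f$, $g=-h$ and $M=I$, and let it satisfy (3) or (4). Then, for $u\in R^n$ and $x\in C$,*

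$$(10)\qquad (f+h)^*(u)=\min_\lambda\bigl(f^*_{D_1}(\lambda)+h^*_{D_2}(u-\lambda)\bigr),$$

$$(11)\qquad \partial(f+h)(x)=\partial_{D_1}f(x)+\partial_{D_2}h(x),$$

*where all conjugates in (10) are convex conjugates.*

**Proof.** Apply Theorem 1 with $g=\langle u,\cdot\rangle-h$. Then $\inf(f-g)=-(f+h)^*(u)$ and $g^*_{D_2}(\lambda)=-h^*_{D_2}(u-\lambda)$, which gives (10).

Let $u\in\partial(f+h)(x)$, and let $\lambda$ attain the minimum in (10). The inequalities

$$f^*_{D_1}(\lambda)\ge\langle\lambda,x\rangle-f(x),\qquad h^*_{D_2}(u-\lambda)\ge\langle u-\lambda,x\rangle-h(x)$$

add up to an equality, so both are equalities. Hence $\lambda\in\partial_{D_1}f(x)$ and $u-\lambda\in\partial_{D_2}h(x)$. The opposite inclusion in (11) follows by adding the two subgradient inequalities on $C$. □
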